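# Convex reparameterizations of polynomials with prescribed signed support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averkov, Ellwanger, Theobald and de Wolff characterized the nonnegativity of a class of polynomials with Newton simplex by means of a convex reparameterization. We determine how far this method reaches. Fix sets $\mathcal A$ and $\mathcal B$ of positive and negative exponents that no hyperplane weakly separates. We allow any parameterization of the positive orthant by a convex set of any dimension, continuous or not, and any positive multiplier. We prove that one such choice makes all polynomials with this signed support convex if and only if $\mathcal B$ lies in a simplex and $\mathcal A$ lies in certain cones at its vertices. Monomials and logarithms then suffice. Suppose that $\mathcal B\subseteq\operatorname{conv}\mathcal A$ has at least two points and that the support is in general position. Then even a reparameterization of a small open set, or geodesic convexity for some Riemannian metric, implies that a monomial substitution works on the whole orthant. We exhibit a bivariate family with seven terms that has exact AM/GM certificates but no hidden convexity of these kinds.

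## 1. Introduction

For finite nonempty sets $\mathcal A,\mathcal B\subseteq\mathbb R^n$, let $P(\mathcal A,\mathcal B)$ be the cone of all polynomials with real exponents of the form

$$p(x)=\sum_{\alpha\in\mathcal A}c_\alpha x^\alpha+\sum_{\beta\in\mathcal B}d_\beta x^\beta,\qquad c_\alpha\ge0,\quad d_\beta\le0,$$

regarded as functions on $\mathbb R^n_{>0}$. The two sets may intersect, and an exponent in both has a coefficient of unrestricted sign.

Averkov, Ellwanger, Theobald and de Wolff [1] treat the case where $\mathcal A$ is the vertex set of a simplex containing $\mathcal B$. After division by a monomial, a monomial substitution makes every such $p$ convex. If the image of a constraint set $X$ is convex as well, they obtain an exact decomposition theorem and a power cone program for nonnegativity over $X$. They ask for extensions to other classes of supports, in particular to those for which certificates based on the arithmetic-geometric (AM/GM) inequality are exact in the unconstrained case.

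Two further sources of hidden convexity are known. For one negative term, the logarithmic substitution of geometric programming applies [7]. Feliu and Telek [9, Theorem 4.6] showed that a monomial substitution works if $\mathcal B$ lies in an $n$-simplex and $\mathcal A$ lies in its negative vertex cones; see also [12]. Termwise power and exponential transformations are used in global optimization [11]. These are all sufficient conditions. Recent negative results concern individual functions: recognizing the convexity of a given signomial is NP-hard [17], and there are obstructions to the geodesic convexity of a given function [16]. We know of no earlier characterization of the supports that some nonlinear substitution convexifies.

A *convex reparameterization* of $(\mathcal A,\mathcal B)$ *over* $X\subseteq\mathbb R^n_{>0}$ consists of a convex set $\Omega$ in a real vector space, a map $\varphi:\Omega\to\mathbb R^n_{>0}$ whose image contains $X$, and a function $w:\Omega\to\mathbb R_{>0}$, such that

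$$w\cdot(p\circ\varphi)\ \text{ is convex for every }p\in P(\mathcal A,\mathcal B).$$

As in [1], the same data must serve for all coefficients. We assume neither injectivity nor continuity, and $\Omega$ may have any dimension.

**Example 1.1.** Consider the family

$$p=c_1+c_2x^6+c_3x^8y^4+c_4x^4y^8+c_5y^6+d_1x^4y^3+d_2x^3y^4,\qquad c_i\ge0,\quad d_j\le 0 .$$

Its Newton polygon is a pentagon, and both negative exponents lie in the central region cut out by the diagonals. For this family, AM/GM certificates characterize nonnegativity on the orthant. Is there a convex reparameterization behind this fact? We answer the question in Example 5.1.

**Results.** A *frame* consists of affinely independent points $\chi_0,\dots,\chi_k\in\mathbb R^n$, where $0\le k\le n$, and linear subspaces $T_0,\dots,T_k$ such that

$$\mathbb R^n=D\oplus T_0\oplus\dots\oplus T_k,\qquad D=\operatorname{span}\{\chi_i-\chi_0:1\le i\le k\}.$$

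Its *vertex cones* are

$$N_i=\chi_i+\operatorname{cone}\{\chi_i-\chi_j:j\ne i\}+T_i .$$

It is a frame *for* $(\mathcal A,\mathcal B)$ if

$$\mathcal B\subseteq\operatorname{conv}\{\chi_0,\dots,\chi_k\}\quad\text{and}\quad\mathcal A\subseteq N_0\cup\dots\cup N_k .$$

For $k=0$ this means that there is one negative term, and for $k=n$ it is the condition of [9].

We call $(\mathcal A,\mathcal B)$ *overlapping* if no nonzero affine function is nonpositive on $\mathcal A$ and nonnegative on $\mathcal B$. When $\mathcal B\subseteq\operatorname{conv}\mathcal A$, this says that $\operatorname{conv}\mathcal A$ is $n$-dimensional and that none of its facets contains $\mathcal B$.

**Theorem 1.2.** *For an overlapping pair $(\mathcal A,\mathcal B)$ the following are equivalent.*

*(i) There is a convex reparameterization over $\mathbb R^n_{>0}$.*

*(ii) For every $R>1$ there is a convex reparameterization over $[1/R,R]^n$.*

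*(iii) There is a frame for $(\mathcal A,\mathcal B)$.*

A frame yields an explicit substitution by monomials and logarithms, and the decomposition theorem of [1] extends to it (Proposition 2.1). Theorem 1.2 says that no other substitution convexifies any further overlapping pair on the orthant. For instance, if the coefficients on $\mathcal A$ are unrestricted, so that $\mathcal A\subseteq\mathcal B$, then a frame forces $\mathcal A\subseteq\{\chi_0,\dots,\chi_k\}$. The simplex hypothesis of [1] is then necessary. Remark 3.3 completes the classification for all pairs with $\mathcal B\subseteq\operatorname{conv}\mathcal A$.

One might hope to do better on small constraint sets, or by replacing lines with geodesics. Under a mild genericity condition, neither helps.

**Theorem 1.3.** *Let $\operatorname{conv}\mathcal A$ be $n$-dimensional and contain $\mathcal B$. Assume that no hyperplane contains $\mathcal B$ together with $n-1$ points of $\mathcal A$. Then the following are equivalent.*

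*(a) There is a convex reparameterization over some set with nonempty interior.*

*(b) On some nonempty open subset of $\mathbb R^n_{>0}$ there are a smooth affine connection and a smooth function $w>0$ such that $wp$ is convex along geodesics for every $p\in P(\mathcal A,\mathcal B)$.*

*(c) There is a partition of $\mathcal A$ into nonempty sets $\mathcal A_0,\dots,\mathcal A_n$ such that $\mathcal B\subseteq\operatorname{conv}\{\alpha_0,\dots,\alpha_n\}$ for every choice of $\alpha_i\in\mathcal A_i$.*

*(d) There is a frame for $(\mathcal A,\mathcal B)$ with $k=n$. In particular, a monomial substitution and a monomial multiplier give a convex reparameterization over $\mathbb R^n_{>0}$.*

The hyperplane condition holds if $\mathcal B$ affinely spans $\mathbb R^n$. It also holds if $\mathcal A$ and $\mathcal B$ are disjoint, $|\mathcal B|\ge2$, and $\mathcal A\cup\mathcal B$ is in general position. Statement (b) includes all Riemannian metrics. Statement (c) says that every choice of one positive term from each class gives a polynomial of the type studied in [1].

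Section 2 shows that additional variables and discontinuities gain nothing. Section 3 proves Theorem 1.2 by recovering the points $\chi_i$ as Lyapunov exponents. Section 4 proves Theorem 1.3 by an index argument for a quadratic map. Section 5 compares hidden convexity with the exactness of AM/GM certificates.

## 2. Preliminaries

### 2.1. The substitution given by a frame

Multiplying by $x^{-\chi_0}$, we may assume $\chi_0=0$. Let $\pi_i$ be the orthogonal projection onto $T_i$, and set

$$v_i=x^{\chi_i},\qquad z_i=x^{\chi_i}\pi_i(\log x),\qquad \psi(x)=(v_1,\dots,v_k,z_0,\dots,z_k).$$

Note that $v_0=1$. By the direct sum condition, $\psi$ is a diffeomorphism from $\mathbb R^n_{>0}$ onto the convex set $\mathbb R^k_{>0}\times T_0\times\dots\times T_k$.

**Proposition 2.1.** *Given a frame for $(\mathcal A,\mathcal B)$ with $\chi_0=0$, the function $p\circ\psi^{-1}$ is convex for every $p\in P(\mathcal A,\mathcal B)$.*

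*If $X\subseteq\mathbb R^n_{>0}$ is nonempty and $\psi(X)$ is convex, then $p$, with terms $p_1,\dots,p_m$, is nonnegative on $X$ if and only if there are affine functions $a_1,\dots,a_m$ with sum zero such that each $p_j+a_j\circ\psi$ is nonnegative on $X$.*

*Proof.* Every exponent has a unique representation $\gamma=\sum_i\lambda_i\chi_i+\sum_i\tau_i$ with $\sum_i\lambda_i=1$ and $\tau_i\in T_i$. Then

$$x^\gamma=\prod_iv_i^{\lambda_i}\cdot\exp\Big(\sum_i\langle\tau_i,z_i\rangle/v_i\Big).\tag{1}$$

For $\gamma\in\mathcal B$ this is a weighted geometric mean, which is concave. For $\gamma\in N_i$ we have $\lambda_j\le0$ and $\tau_j=0$ for $j\ne i$. Then (1) is the perspective, with respect to $v_i$, of the convex function $\exp(\sum_{j\ne i}\lambda_j\log v_j+\langle\tau_i,z_i\rangle)$, so it is convex.

By [1, Lemma 3.1], every affine minorant of a sum of convex functions on a nonempty convex set is a sum of affine minorants of the summands. Applying this to the minorant $0$ gives the decomposition. The converse is clear. ∎

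For $\gamma\in N_i$, the inequality $t\ge x^\gamma$ is equivalent to

$$t^{1/\lambda_i}\prod_{j\ne i}v_j^{-\lambda_j/\lambda_i}\ \ge\ v_i\exp\frac{\langle\tau_i,z_i\rangle}{\lambda_iv_i}.$$

Thus each term of $p$ needs at most one power cone and one exponential cone.

### 2.2. Automatic regularity

From now on $(\mathcal A,\mathcal B)$ is overlapping, unless stated otherwise. Let $V$ be the $(n+1)$-dimensional space of affine functions on $\mathbb R^n$, with a fixed Euclidean norm, and let $\mathbf 1\in V$ be the constant function. The letter $C$ denotes positive constants that depend only on $\mathcal A$ and $\mathcal B$. Since the pair is overlapping,

$$\mu(h)=\max\Big\{\max_{\alpha\in\mathcal A}h(\alpha),\ \max_{\beta\in\mathcal B}(-h(\beta))\Big\}\quad\text{satisfies}\quad C^{-1}|h|\le\mu(h)\le C|h| .$$

A *model* is a map $\Phi:K\to V$, defined on a convex cone $K$ not containing $0$, with two properties:

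- $\Phi(t\xi)=\Phi(\xi)+(\log t)\mathbf 1$ for $t>0$.
- The function $f_\gamma(\xi)=\exp(\Phi(\xi)(\gamma))$ is convex for $\gamma\in\mathcal A$ and concave for $\gamma\in\mathcal B$.

A convex reparameterization over $X$ gives a model on $K=\{(t,t\omega):t>0,\ \omega\in\Omega\}$, namely

$$\Phi(t,t\omega)(\gamma)=\log(t\,w(\omega))+\langle\gamma,\log\varphi(\omega)\rangle.\tag{2}$$

Indeed, $f_\gamma$ is the perspective of $w\varphi^\gamma$. The image of this model contains every affine function whose gradient lies in $\log X$.

For any model, any $y\in V$ and any convex combination, convexity and concavity give $\mu(\Phi(\sum_jt_j\xi_j)-y)\le\max_j\mu(\Phi(\xi_j)-y)$. Hence

$$\Big|\Phi\Big(\sum_jt_j\xi_j\Big)-y\Big|\le C\max_j|\Phi(\xi_j)-y|.\tag{3}$$

**Lemma 2.2.** *Let $\Phi$ be a model whose image has nonempty interior $O$. Then $\Phi=\bar\Phi\circ\pi$, where $\pi$ is a linear map onto an $(n+1)$-dimensional space $W$ and $\bar\Phi$ is an injective model on $\pi(K)$.*

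*The inverse $\Psi=\bar\Phi^{-1}$ is a $C^1$-diffeomorphism from $O$ onto an open subset of $W$, on which $\bar\Phi$ is twice differentiable almost everywhere. For $y_0,y,y'\in O$,*

$$\|D\Psi(y)^{-1}D\Psi(y')-I\|\le e^{C|y-y'|}-1,\tag{4}$$

$$|y-y'|\le C_\rho\,|D\Psi(y_0)^{-1}(\Psi(y)-\Psi(y'))|\quad\text{if }|y-y_0|,\ |y'-y_0|<\rho,\tag{5}$$

*where $C_\rho$ depends only on $\rho$, $\mathcal A$ and $\mathcal B$.*

*Proof. Step 1: segments.* For $\xi,\xi'\in K$ put $y_t=\Phi((1-t)\xi+t\xi')$. For $\alpha\in\mathcal A$ and $\beta\in\mathcal B$,

$$e^{y_t(\alpha)}\le(1-t)e^{y_0(\alpha)}+te^{y_1(\alpha)},\qquad y_t(\beta)\ge(1-t)y_0(\beta)+ty_1(\beta).$$

It follows that $\mu(y_t-y_0)\to0$ as $t\to0$. Applying this to subsegments shows that $t\mapsto y_t$ is continuous on $[0,1]$. Taking $t=1/2$ and using $\log\cosh s\le s^2/2$, we get

$$|y_0+y_1-2y_{1/2}|\le C|y_0-y_1|^2.\tag{6}$$

For $\gamma\in\mathcal A\cup\mathcal B$, the function $t\mapsto y_t(\gamma)$ has at most two intervals of monotonicity. By (3), its variation is at most $C|y_0-y_1|$. Since $\mathcal A\cup\mathcal B$ affinely spans $\mathbb R^n$, the curve $y_t$ has length at most $C|y_0-y_1|$.

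*Step 2: finite-dimensional subsets.* Let $Z\subseteq K$ be convex and finite-dimensional. On its relative interior $Z^\circ$, the functions $f_\gamma$ with $\gamma\in\mathcal A\cup\mathcal B$ are locally Lipschitz, and therefore so is $\Phi$. By (6), the coordinates of $\Phi$ are locally both semiconvex and semiconcave. Hence $D\Phi$ exists and is locally Lipschitz on $Z^\circ$ (see [4, Chapter 3]).

Almost everywhere, (6) gives $|D^2\Phi(\eta,\eta)|\le C|D\Phi\,\eta|^2$. Applying this to $s\eta\pm\eta'/s$ and optimizing over $s$ yields

$$|D^2\Phi(\eta,\eta')|\le C\,|D\Phi\,\eta|\,|D\Phi\,\eta'| .$$

Now use Gronwall's inequality along the segment from $\xi$ to $\xi'$, together with the length bound of Step 1. We obtain

$$|D\Phi(\xi')\eta-D\Phi(\xi)\eta|\le\big(e^{C|\Phi(\xi')-\Phi(\xi)|}-1\big)\,|D\Phi(\xi)\eta|,\tag{7}$$

first for almost all $\xi,\xi'\in Z^\circ$, and then for all of them by continuity.

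Fix $\xi_0\in Z^\circ$. Let $\xi,\xi'\in Z^\circ$ have $\Phi$-values at distance less than $\rho$ from $\Phi(\xi_0)$. By (3) and (7), the speed of $y_t$ is comparable to $|D\Phi(\xi_0)(\xi-\xi')|$. Its length is comparable to $|y_0-y_1|$. Therefore

$$C_\rho^{-1}|D\Phi(\xi_0)(\xi-\xi')|\le|\Phi(\xi)-\Phi(\xi')|\le C_\rho|D\Phi(\xi_0)(\xi-\xi')|.\tag{8}$$

Continuity along the segments towards $\xi_0$ extends (8) to $\xi,\xi'\in Z$.

*Step 3: the quotient.* By (8), two points of $Z$ have the same $\Phi$-value exactly when their difference lies in $L_Z=\ker D\Phi(\xi_0)$. Every element of $L_Z$ is a multiple of such a difference, so $L_Z$ increases with $Z$. Its codimension in the direction space of $Z$ is at most $n+1$. Hence $L=\bigcup_ZL_Z$ is a subspace of codimension at most $n+1$ in $\operatorname{span}K$, and $\Phi(\xi)=\Phi(\xi')$ if and only if $\xi-\xi'\in L$.

Let $\pi$ be the quotient map onto $W=\operatorname{span}K/L$. The induced map $\bar\Phi$ is an injective model. Apply Step 2 to $\bar\Phi$ and $Z=\pi(K)$. Then $D\bar\Phi(\xi_0)$ is injective for every $\xi_0\in Z^\circ$, and (8) shows that $\Psi$ is continuous. By invariance of domain, $\dim W=n+1$ and $\Psi(O)$ is open. The remaining claims follow from Step 2, with (7) giving (4) and (8) giving (5). ∎

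## 3. Convex reparameterizations of the orthant

We prove Theorem 1.2. The implication (iii)⇒(i) follows from Proposition 2.1, and (i)⇒(ii) is trivial. For the rest of the proof assume (ii).

A *chart* is the inverse $\Psi:V\to K\subseteq V$ of a bijective model $\Phi:K\to V$. By Lemma 2.2, it is a $C^1$-diffeomorphism onto an open cone and satisfies (4) and (5). Since $\Psi(y+t\mathbf 1)=e^t\Psi(y)$, we have $\Psi(y)=D\Psi(y)\mathbf 1$.

We first pass to a chart with regular growth. Renormalizing a convex domain in this way is familiar from Hilbert geometry, where Colbois and Verovic [5] showed that domains admitting a quasi-isometric embedding into Euclidean space are polytopes.

We use the higher-rank Oseledets theorem [3, Theorem 2.4(b),(c)] in the following form. Let $\mathbb Z^d$ act ergodically on a standard probability space, preserving the measure. Let $M(u,\cdot)$ be a measurable $\mathrm{GL}_m(\mathbb R)$-valued cocycle that is bounded for each $u\in\mathbb Z^d$. Then at almost every point there are a splitting $\mathbb R^m=\bigoplus_iW_i$ and distinct linear functionals $l_i$ such that, as $|u|\to\infty$,

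$$\log|M(u,\cdot)e|=l_i(u)+o(|u|)\quad(0\ne e\in W_i),$$

$$\log|\det M(u,\cdot)|=\sum_i(\dim W_i)\,l_i(u)+o(|u|).$$

**Lemma 3.1.** *There are a chart $\Psi$, a splitting $V=W_0\oplus\dots\oplus W_k$ into nonzero subspaces, and distinct points $\chi_0,\dots,\chi_k\in\mathbb R^n$ with the following property. If $S(y)$ denotes the linear map that multiplies $W_i$ by $e^{y(\chi_i)}$, then*

$$\big\|\big(S(y)^{-1}D\Psi(y)\big)^{\pm1}\big\|\le e^{o(|y|)}\qquad(|y|\to\infty).\tag{9}$$

*Proof.* By (ii) and Lemma 2.2, there are inverses $\Psi_m$ of injective models whose domains contain the ball of radius $m$ around $0$. Identify their target spaces with $V$ so that $D\Psi_m(0)=I$. Then $\Psi_m(0)=\mathbf 1$.

By (4) and the Arzelà–Ascoli theorem, a subsequence converges in $C^1_{\rm loc}$ to a map $\Psi:V\to V$. This map is injective by (5). For fixed $y,y'$ and $t\in[0,1]$, the points $\Psi_m^{-1}((1-t)\Psi_m(y)+t\Psi_m(y'))$ are bounded by (3). Passing to a limit point shows that $\Psi(V)$ is convex and that the convexity and concavity inequalities persist. Homogeneity persists as well, so $\Psi$ is a chart.

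The same argument shows that the set $\mathcal M$ of charts with $D\Psi(0)=I$ is compact in the metrizable $C^1_{\rm loc}$ topology. The group $V$ acts continuously on $\mathcal M$ by

$$(u\cdot\Psi)(y)=D\Psi(u)^{-1}\Psi(u+y),$$

and $M(u,\Psi)=D\Psi(u)^{-1}$ is a continuous cocycle. Restrict the action to a lattice $\mathbb Z^{n+1}\subseteq V$. Since this group is abelian and $\mathcal M$ is compact and nonempty, there is an ergodic invariant probability measure. Choose $\Psi$ for which the conclusion of the Oseledets theorem holds.

Define $S(y)$ for the moment as multiplication by $e^{-l_i(y)}$ on $W_i$. In a basis adapted to the splitting, the columns of $D\Psi(u)^{-1}S(u)$ have norm $e^{o(|u|)}$, and its determinant has absolute value $e^{o(|u|)}$. Cramer's rule gives (9) on the lattice, and (4) extends it to $V$.

Finally, $D\Psi(t\mathbf 1)=e^tI$ forces $-l_i(\mathbf 1)=1$. Thus $-l_i$ is evaluation at a point $\chi_i\in\mathbb R^n$. ∎

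The next lemma allows us to avoid cancellation in sums of values of $\Psi$.

**Lemma 3.2.** *There is $\delta>0$ such that, for every chart $\Psi$ and every nonzero linear functional $\ell$, each ball of radius $r$ in $V$ contains a ball of radius $\delta r$ on which $\ell\circ\Psi$ has no zero.*

*Proof.* Choose $\delta\le1/2$ with $C\delta\le1/4$, where $C$ is the constant in (3). Suppose that the claim fails for the ball of radius $r$ around $y_0$. Then the closed ball $B$ of radius $r/2$ around $y_0$ is covered by finitely many open balls of radius $\delta r$ centered at zeros $z_j$ of $\ell\circ\Psi$. Take a subordinate partition of unity $(\rho_j)$ and put

$$g(y)=\Phi\Big(\sum_j\rho_j(y)\Psi(z_j)\Big).$$

This map is continuous on $B$, and $|g(y)-y|\le r/4$ by (3). By Brouwer's fixed point theorem, $g$ takes every value within distance $r/4$ of $y_0$. But $\ell\circ\Psi$ vanishes on the image of $g$. This is impossible because $\Psi$ is an open map. ∎

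*Proof of (ii)⇒(iii).* Take the data of Lemma 3.1, and write $\Psi_i$ for the $W_i$-component of $\Psi$.

*Step 1: recentering.* Choose a nonzero linear functional $\ell_i$ on each $W_i$. Apply Lemma 3.2 successively $k+1$ times. For each $R\in\mathbb N$ we find a ball of radius $2R$, with center $x_R=O(R)$, on which no $\ell_i\circ\Psi_i$ vanishes. Adjust the signs of the $\ell_i$, depending on $R$, so that these functions are positive there.

Replace $\Psi$ by the chart $y\mapsto S(x_R)^{-1}\Psi(x_R+y)$. We again call it $\Psi$, suppressing the dependence on $R$, and we call its inverse $\Phi$. Uniformly for $|y|\le R$,

$$\|D\Psi(0)^{-1}\|\le e^{o(R)},\qquad|\Psi_i(y)|\le e^{y(\chi_i)+o(R)},\qquad\ell_i(\Psi_i(y))=e^{y(\chi_i)+o(R)}.\tag{10}$$

The upper bounds follow from (9) and $\Psi(y)=D\Psi(y)\mathbf 1$.

For the lower bound, put $F=\ell_i\circ\Psi_i$. By (4), there is a constant $c>0$ such that $\|DF(y')-DF(y)\|\le\|DF(y)\|/2$ whenever $|y'-y|\le c$. Moving a distance $c$ against the gradient and using $F>0$ gives $F(y)\ge c\|DF(y)\|/2$. By (9), this is at least $e^{y(\chi_i)-o(R)}$.

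*Step 2: the points $\chi_i$ are affinely independent.* For small $h,h'\in V$, put $y_R=\Phi(\Psi(Rh)+\Psi(Rh'))$. By (3), $|y_R|\le R$ for large $R$. Applying $\ell_i$ and using (10), we see that any limit point $h''$ of $y_R/R$ satisfies

$$h''(\chi_i)=\max\{h(\chi_i),h'(\chi_i)\}\quad\text{for all }i .$$

The subspace $\{(h(\chi_0),\dots,h(\chi_k)):h\in V\}$ is therefore closed under coordinatewise maxima. It contains the constants and separates the coordinates, so it equals $\mathbb R^{k+1}$.

*Step 3: the simplex and a partition of $\mathcal A$.* The derivative of $f_\gamma$ at $\Psi(0)$ is the linear functional

$$g_\gamma(\xi)=\big(D\Psi(0)^{-1}\xi\big)(\gamma).$$

It has norm at most $e^{o(R)}$, and $g_\gamma(\Psi(0))=1$. Since $f_\gamma$ is homogeneous, $f_\alpha\ge g_\alpha$ for $\alpha\in\mathcal A$ and $f_\beta\le g_\beta$ for $\beta\in\mathcal B$.

Evaluate the second inequality at $\Psi(Rh)$. By (10), we get $h(\beta)\le\max_ih(\chi_i)$ for all small $h$, and hence for all $h$. Thus $\mathcal B\subseteq\operatorname{conv}\{\chi_0,\dots,\chi_k\}$.

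For each $\alpha\in\mathcal A$ we have $\sum_jg_\alpha(\Psi_j(0))=1$. After passing to a subsequence of the values $R$, there is a fixed partition $\mathcal A=\mathcal A_0\cup\dots\cup\mathcal A_k$, possibly with empty parts, such that

$$g_\alpha(\Psi_j(0))\ge\frac1{k+1}\qquad(\alpha\in\mathcal A_j).\tag{11}$$

*Step 4: a system of linear inequalities.* Let $U=\{u\in V:u(\chi_i)=0\text{ for all }i\}$. We claim the following.

> $(*)$ If $q_0,\dots,q_k\in V$ satisfy $q_j(\chi_j)=0$ and $q_j(\chi_i)\le0$ for all $i,j$, then there is $u\in U$ such that $u+q_j\ge0$ on $\mathcal A_j$ for all $j$.

The tuples for which such a $u$ exists form a polyhedral cone, which is closed. So we may assume that the $q_j$ are small and that $q_j(\chi_i)<0$ for $i\ne j$.

By (3), the continuous map $y\mapsto\Phi(\sum_j\Psi(y+Rq_j))$ moves every point by at most $CR\max_j|q_j|+C$. By Brouwer's theorem, there is a point $y_R$, of norm at most this bound, with

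$$\sum_j\Psi(y_R+Rq_j)=\Psi(0).\tag{12}$$

For large $R$, all arguments in (12) have norm at most $R$. Applying $\ell_i$ and using (10) gives $y_R(\chi_i)=o(R)$ for every $i$. Consequently, $\Psi_i(y_R+Rq_j)$ is exponentially small in $R$ whenever $i\ne j$. By (12), there is $\eta>0$ with

$$\Psi(y_R+Rq_j)=\Psi_j(0)+O(e^{-\eta R}).$$

For $\alpha\in\mathcal A_j$, the inequality $f_\alpha\ge g_\alpha$ and (11) now yield

$$e^{(y_R+Rq_j)(\alpha)}\ge g_\alpha\big(\Psi(y_R+Rq_j)\big)\ge\frac1{k+1}-o(1).$$

Any limit point $u$ of $y_R/R$ proves $(*)$.

*Step 5: the frame.* Let $D$ be the direction space of $E=\operatorname{aff}\{\chi_0,\dots,\chi_k\}$. Write $\bar\alpha$ for the class of $\alpha-\chi_0$ in $\mathbb R^n/D$. The dual of this quotient is $U$. Put $\bar T_j=\operatorname{cone}\{\bar\alpha:\alpha\in\mathcal A_j\}$.

Suppose that $a_j\in\bar T_j$ and $\sum_ja_j=0$. For arbitrary $q_j\in U$, statement $(*)$ gives

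$$0\le\sum_j(u+q_j)(a_j)=\sum_jq_j(a_j).$$

Hence all $a_j$ vanish.

Since the pair is overlapping and $\mathcal B\subseteq E$, the vectors $\bar\alpha$ positively span $\mathbb R^n/D$. So $\sum_\alpha c_\alpha\bar\alpha=0$ with all $c_\alpha>0$. By the preceding paragraph, the partial sum over each $\mathcal A_j$ vanishes. Thus every $\bar T_j$ is a subspace, and $\mathbb R^n/D=\bigoplus_j\bar T_j$.

Fix $j$. For each $i\ne j$, apply $(*)$ with a function $q_j$ such that $q_j(\chi_l)=-\delta_{il}$, and with the other entries of the tuple zero. We obtain $\lambda_i=-(u+q_j)$ with $\lambda_i(\chi_l)=\delta_{il}$ and $\lambda_i\le0$ on $\mathcal A_j$.

Let $T_j$ be the set of vectors in the preimage of $\bar T_j$ on which the linear parts of these $k$ functions vanish. This is a complement of $D$ in that preimage. For $\alpha\in\mathcal A_j$,

$$\alpha-\chi_j\in\sum_{i\ne j}\lambda_i(\alpha)(\chi_i-\chi_j)+T_j ,$$

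so $\alpha\in N_j$. Since $\mathbb R^n=D\oplus T_0\oplus\dots\oplus T_k$, we have found a frame for $(\mathcal A,\mathcal B)$. ∎

**Remark 3.3.** Let $\mathcal B\subseteq\operatorname{conv}\mathcal A$, without assuming that the pair is overlapping. Let $F$ be the smallest face of $\operatorname{conv}\mathcal A$ containing $\mathcal B$. *Then $(\mathcal A,\mathcal B)$ has a convex reparameterization over $\mathbb R^n_{>0}$ if and only if $(\mathcal A\cap F,\mathcal B)$ has a frame in $\operatorname{aff}F$.*

After an affine change of the exponents, we may assume $\operatorname{aff}F=\mathbb R^m\times\{0\}$. The pair $(\mathcal A\cap F,\mathcal B)$ is overlapping in $\mathbb R^m$. Necessity follows from Theorem 1.2 by projecting onto the first $m$ variables.

Conversely, take a frame with $\chi_0=0$. Choose $e\in\mathbb R^{n-m}$ with $\langle(0,e),\alpha\rangle>0$ for all $\alpha\in\mathcal A\setminus F$, and put

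$$G=\sum_i\Big(-\log v_i+\frac{1+|z_i|^2}{v_i}\Big).$$

Parameterize the first $m$ variables by $\psi^{-1}$ and the others by $\exp(s+tGe)$, where $s\in\mathbb R^{n-m}$ is free and $t$ is a large constant. The terms with exponents in $F$ are unchanged. For $\alpha\in\mathcal A\setminus F$, formula (1) and completing squares show that $\log x^\alpha$ is convex in $(v,z,s)$. Hence so is $x^\alpha$.

## 4. Local and geodesic convexity

We now prove Theorem 1.3. Its hypotheses imply that the pair is overlapping. By Proposition 2.1, (d) implies (a). It also implies (b), using the pullback of the Euclidean metric under $\psi$. For the converse directions, a single point of the domain carries all the information we need.

**Lemma 4.1.** *If (a) or (b) holds, there is a homogeneous quadratic map $Q:V\to V$ such that, for all $h\in V$,*

$$Q(h)(\alpha)\le h(\alpha)^2\quad(\alpha\in\mathcal A),\qquad Q(h)(\beta)\ge h(\beta)^2\quad(\beta\in\mathcal B).\tag{13}$$

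*Proof.* In case (a), let $\Phi$ be the injective model from Lemma 2.2, and take a point where it is twice differentiable. In case (b), let $\varphi$ be the exponential map of the connection at some point. Define $\Phi$ by (2), and take the point $(1,0)$.

In both cases $D\Phi$ is invertible at the chosen point. The Hessian of $f_\gamma$ there is positive semidefinite for $\gamma\in\mathcal A$ and negative semidefinite for $\gamma\in\mathcal B$. Define $Q$ by $Q(D\Phi\,\eta)=-D^2\Phi(\eta,\eta)$. With $h=D\Phi\,\eta$ we have

$$D^2f_\gamma(\eta,\eta)=f_\gamma\cdot\big(h(\gamma)^2-Q(h)(\gamma)\big),$$

which gives (13). ∎

Call $b$ *generic* if it lies in the relative interior of $\operatorname{conv}\mathcal B$ and in no hyperplane spanned by points of $\mathcal A$. By hypothesis, generic points are dense in $\operatorname{conv}\mathcal B$. For such a point, (13) gives

$$Q(h)(b)\ge0,\quad\text{with equality only if }h\text{ vanishes on }\mathcal B.\tag{14}$$

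A *basis* for $b$ is a set $\sigma\subseteq\mathcal A$ of $n+1$ points whose convex hull contains $b$. It is a simplex with $b$ in its interior. We write $\nu_\alpha\in V$, $\alpha\in\sigma$, for its barycentric coordinates.

A *root* of $Q$ is a solution $r$ of $Q(r)=\mathbf 1$. By (13), a root satisfies $|r(\alpha)|\ge1$ on $\mathcal A$.

**Lemma 4.2.** *Let $\sigma$ be a basis for $b$. Let $Q$ be a homogeneous quadratic map with $Q(h)(b)\ge0$ and $Q(h)(\alpha)\le h(\alpha)^2$ for all $h\in V$ and $\alpha\in\sigma$. Then $DQ(r)$ is invertible at every root $r$, and*

$$\operatorname{sign}\det DQ(r)=\prod_{\alpha\in\sigma}\operatorname{sign}r(\alpha).$$

*Proof.* Let $0\ne g\in V$ and put $s_\alpha=g(\alpha)/r(\alpha)$. Since $g-s_\alpha r$ vanishes at $\alpha$,

$$0\ge Q(g-s_\alpha r)(\alpha)=Q(g)(\alpha)-s_\alpha\,(DQ(r)g)(\alpha)+s_\alpha^2 .$$

Multiplying by $\nu_\alpha(b)$ and summing gives

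$$\sum_{\alpha\in\sigma}\frac{\nu_\alpha(b)}{r(\alpha)}\,g(\alpha)\,(DQ(r)g)(\alpha)\ \ge\ Q(g)(b)+\sum_{\alpha\in\sigma}\nu_\alpha(b)s_\alpha^2\ >\ 0 .$$

In the coordinates $(g(\alpha))_{\alpha\in\sigma}$, the matrix $\operatorname{diag}(\nu_\alpha(b)/r(\alpha))\,DQ(r)$ therefore has a positive definite symmetric part. Such a matrix has positive determinant. ∎

**Lemma 4.3.** *Let $Q$ satisfy (13), and let $\sigma$ be a basis for a generic point $b$. For any two points of $\sigma$, some root of $Q$ has opposite signs at them.*

*Proof.* Put $t_\alpha=\nu_\alpha/\nu_\alpha(b)$. For $\alpha\ne\alpha'$, the nonzero affine function $t_\alpha-t_{\alpha'}$ vanishes at the other $n-1$ points of $\sigma$. By hypothesis, it does not vanish identically on $\mathcal B$. Hence there is $b'\in\operatorname{aff}\mathcal B$ at which the values $t_\alpha(b')$ are pairwise distinct.

Choose a number $t$, different from all these values, between the two values belonging to the given points. Put $\varepsilon_\alpha=\operatorname{sign}(t_\alpha(b')-t)$. If $h$ vanishes on $\mathcal B$, then

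$$\sum_{\alpha\in\sigma}\nu_\alpha(b)\,(t_\alpha(b')-t)\,h(\alpha)=h(b')-t\,h(b)=0.$$

So no nonzero $h$ that vanishes on $\mathcal B$ satisfies $\varepsilon_\alpha h(\alpha)\ge0$ for all $\alpha\in\sigma$.

Let $Q_1(h)$ be the affine function that agrees with $h^2$ on $\sigma$, and put $Q_s=(1-s)Q+sQ_1$. Let $J$ be the set of $s\in[0,1]$ for which $Q_s$ has a root with signs $\varepsilon$ on $\sigma$. Clearly $1\in J$. By Lemma 4.2 and the implicit function theorem, $J$ is open in $[0,1]$.

These roots are uniformly bounded. Otherwise, normalizing and passing to a limit would give $s$ and $h\ne0$ with $Q_s(h)=0$ and $\varepsilon_\alpha h(\alpha)\ge0$ on $\sigma$. Since $Q_1(h)(b)>0$, statement (14) would force $s=0$ and $h|_{\mathcal B}=0$. We have just excluded this.

The roots also have absolute value at least $1$ on $\sigma$, so $J$ is closed. Hence $0\in J$. ∎

*Proof that (a) or (b) implies (c).* Take $Q$ from Lemma 4.1. Call two points of $\mathcal A$ equivalent if every root of $Q$ has the same sign at both.

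Let $b$ be generic, let $\sigma$ be a basis for $b$, and let $\alpha\in\mathcal A\setminus\sigma$. The ray from $\alpha$ through $b$ leaves $\operatorname{conv}\sigma$ through a facet. If $\alpha'$ is the opposite vertex, then $(\sigma\setminus\{\alpha'\})\cup\{\alpha\}$ is again a basis. Applying Lemma 4.2 to both bases shows that $\alpha$ and $\alpha'$ are equivalent.

By Lemma 4.3, the elements of a basis are pairwise inequivalent. Thus there are exactly $n+1$ classes, and inserting a point into a basis removes the point of the same class. Inserting points one at a time shows that every system of representatives of the classes is a basis for $b$.

The classes do not depend on $b$, and generic points are dense in $\operatorname{conv}\mathcal B$. This proves (c). ∎

The remaining implication is polyhedral. In the language of linear programming, (d) describes a hidden Leontief substitution system. The following argument is close to known results on such systems [6, 13] and on convex transversals [10].

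*Proof of (c)⇒(d).* Let $b$ be any relative interior point of $\operatorname{conv}\mathcal B$. By the hyperplane condition, every choice of $\alpha_i\in\mathcal A_i$ gives an $n$-simplex with $b$ in its interior. Hence the $n+1$ numbers $(-1)^i\det(\alpha_j-b)_{j\ne i}$ are nonzero and have a common sign.

Changing $\alpha_i$ leaves the $i$-th number unchanged, so this sign is the same for all choices. By multilinearity, $\det(a_j-b)_{j\ne i}\ne0$ for all $a_j\in\operatorname{conv}\mathcal A_j$. It follows that $b\notin\operatorname{conv}(\mathcal A\setminus\mathcal A_i)$.

A polyhedron that misses the relative interior of a convex set can be separated from it by a hyperplane not containing that set [14, Theorem 20.2]. We obtain $\lambda_i\in V$ that are nonpositive on $\mathcal A\setminus\mathcal A_i$, nonnegative on $\mathcal B$, and positive at $b$.

Fix representatives $\alpha_j\in\mathcal A_j$. The matrix $\Lambda=(\lambda_i(\alpha_j))$ has nonpositive off-diagonal entries, and it maps the positive barycentric coordinate vector of $b$ to a positive vector. It is therefore a nonsingular M-matrix, and $\Lambda^{-1}\ge0$ [2, Chapter 6].

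Rescale the $\lambda_i$ by the positive entries of $(1,\dots,1)\Lambda^{-1}$. Then $\sum_i\lambda_i=\mathbf 1$. The $\lambda_i$ are linearly independent, so they are the barycentric coordinates of an $n$-simplex. This simplex contains $\mathcal B$, and its $i$-th vertex cone contains $\mathcal A_i$. ∎

## 5. Connections to the SAGE cone

A polynomial is *SAGE* if it is a sum of polynomials that are nonnegative on $\mathbb R^n_{>0}$ and have at most one negative term each. Extending work of Wang [15], Feliu, Ferrer and Telek [8, Theorem B] proved the following exactness result. Suppose that $\mathcal B$ lies in the interior of $\operatorname{conv}\mathcal A$, and that every regular subdivision of $\mathcal A$ has a cell containing $\mathcal B$. Then every nonnegative polynomial with this signed support is a sum of nonnegative circuit polynomials, and hence is SAGE.

The next example shows that the method of [1] cannot cover this class, even over arbitrarily small full-dimensional constraint sets.

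**Example 5.1.** In Example 1.1 we have

$$\mathcal A=\{(0,0),(6,0),(8,4),(4,8),(0,6)\},\qquad\mathcal B=\{(4,3),(3,4)\}.$$

Writing exponents as $(s,t)$, the central region of the pentagon is given by

$$s/2<t<2s,\qquad s+t>6,\qquad 4s+t<24,\qquad s+4t<24 .$$

It contains both points of $\mathcal B$. No diagonal meets $\operatorname{conv}\mathcal B$, so the exactness result applies. The line $s+t=7$ through $\mathcal B$ misses $\mathcal A$, so Theorem 1.3 applies too.

Suppose that there were a frame with $k=2$. Let $\lambda_i$ be its barycentric coordinates, and color each point of $\mathcal A$ by a vertex cone containing it. A triangle with vertices in $\mathcal A$ and a point $\beta\in\mathcal B$ in its interior must use every color. Indeed, if color $i$ were missing, then $\lambda_i\le0$ on the triangle, contradicting $\lambda_i(\beta)\ge0$ and $\lambda_i\ne0$.

Each of the five triangles formed by an edge and the opposite vertex contains $\mathcal B$ in its interior. Any two vertices of the pentagon lie in one of these triangles. So all five vertices would have different colors, which is impossible.

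Thus this family has no convex reparameterization over any nonempty open set. Nor is it geodesically convex on such a set for any metric and smooth positive multiplier.

Every term is needed for this conclusion. Deleting a negative term leaves a frame with $k=0$. Deleting a positive term leaves two of the five triangles, which share an edge, and then Theorem 1.3(c) holds.

The frames with $0<k<n$ cannot be omitted from Theorem 1.2.

**Example 5.2.** Place the pentagon in $\mathbb R^2\times\{0\}$, add the positive exponent $(4,3,4)$, and take $\mathcal B=\{(4,3,1),(4,3,2)\}$. A frame is given by

$$\chi_0=(4,3,0),\qquad\chi_1=(4,3,4),\qquad T_0=\mathbb R^2\times\{0\},\qquad T_1=\{0\}.$$

So Proposition 2.1 applies. There is no frame with $k=0$, because $|\mathcal B|=2$. There is none with $k=3$ either: the coloring argument, applied to the pyramids over the five triangles, would require six colors. This support is therefore covered neither by geometric programming nor by the simplex condition of [9].

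## 6. Outlook

Theorem 1.2 and Remark 3.3 settle the existence of a convex reparameterization over the orthant whenever the negative exponents lie in the convex hull of the positive ones. Our local result needs the hyperplane condition of Theorem 1.3. We do not know whether, for every overlapping pair, the inequalities (13) already imply the existence of a frame.

Our obstructions concern reparameterizations common to all polynomials with a given signed support. They do not exclude substitutions that depend on the coefficients, or certificates of other kinds. Example 5.1 is a natural test case for constrained exactness results that do not rely on hidden convexity.
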